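# The Price of Polynomial Time in Off-Policy Allocation: A Fourth-Root Bound for Linear Models with an Intercept, Tight under Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a polynomial-time learner can approach the minimax regret of off-policy allocation under capacity constraints. Rewards are bounded and follow a shared linear model with an intercept on $N$ listed context–action pairs, and the logged design has rank $r$. We give an estimator whose plug-in assignment, at fixed confidence, comes within a factor $O((r\log N)^{1/4})$ of the minimax regret of any given batch. The comparison needs no overlap. It holds for the empirical source law, and for the true law once its covariance is well estimated. With $\kappa$ times as many records as the minimax learner, the factor becomes $O(1+(r\log N/\kappa)^{1/4})$.

Under the planted clique conjecture, the exponent is optimal along this whole curve, even with two actions, one capacity constraint, and a known logger of full rank. In particular, a constant factor can cost an efficient learner $r^{1-o(1)}$ times more data. With a bounded number of actions and no binding capacities, by contrast, a semidefinite program attains the minimax regret up to logarithmic factors.

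## 1 Introduction

A planner who assigns a batch of requests to services of limited capacity often has only a log of past individual rewards to work from. When the mean rewards are known, the best assignment is a network-flow computation. When they must be learned, the planner also has to decide which of exponentially many assignment comparisons the log can be trusted on. We show that this second task can be computationally hard, and we determine its cost for linear models with an intercept.

Our starting point is *Off-Policy Learning of Capacity-Constrained Allocations* (Anonymous, 2027). That paper bounds allocation regret through a source-radius modulus and proposes Minimax-Regret Allocation (MRA), whose adversary solves a mixed-integer program. Its sufficient and necessary sample sizes differ by at least the source rank, and it asks when the source geometry allows cheaper computation. Both issues lead to one question: *how close to the best statistically achievable regret can an efficient learner come, for a given logger and a given batch?*

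For models with an intercept, the guarantee of MRA is within $O(\sqrt{r\log r})$ of that regret. We obtain $O((r\log N)^{1/4})$ in polynomial time. Assuming planted clique is hard, no polynomial-time learner has a smaller exponent. The hard instances have two actions and a single budget, while two-action problems without a budget can be learned efficiently up to logarithmic factors. *Under this assumption, one capacity constraint opens a polynomial gap between efficient and optimal learning.*

Our estimator is a ridge regression followed by a bias correction. Its error splits into a noise term and a remainder. The penalty is chosen so that each term, after shrinking by a fourth root, describes a family of models that no learner can resolve. All results below concern models with an intercept and finitely many listed pairs.

- **An efficient learner for every batch.** One estimate, computed without seeing the batch, has regret within $O(1+(r\log N/\kappa)^{1/4})$ of the minimax regret for $\kappa$ times fewer records. The benchmark may use any source law whose covariance is dominated by that of the log (Theorem 5).
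- **Near-optimality without scarcity.** A batch-specific linear estimate loses at most the square root of a scarcity index, up to logarithms, and comes with a computable regret certificate (Theorem 7).
- **A matching computational limit.** Under the planted clique conjecture, the exponent in $(r/\kappa)^{1/4}$ is optimal for $\kappa=r^\vartheta$ and every rational $0\le\vartheta<1$. The limit also applies to learners that return lotteries (Theorem 9).

## 2 Related Work

**Off-policy learning and minimax regret.** We use the model of Anonymous (2027). Their guarantee is broader in three respects: it needs no intercept, needs no covariance condition, and holds simultaneously over batches. Pessimistic linear learners are analyzed by Li et al. (2022), and modulus-type characterizations for offline bandits appear in arXiv:2612.44285. Exact minimax-regret optimization under convex uncertainty is NP-hard (Mastin et al., 2015), and verifying that data determine a decision is coNP-hard (Ye et al., 2026). Neither hardness result limits how well a learner can approximate the statistical minimax regret.

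**Efficient near-minimax estimation.** Two-point bounds are sharp for a single linear functional (Donoho, 1994). For Euclidean loss, near-minimax estimators are known for symmetric polytopes (Javanmard & Zhang, 2012) and symmetric norm balls (Neykov, 2026). The closest positive results are those of Juditsky & Nemirovski (2018; 2020), who prove near-optimality of linear and polyhedral estimates under structural conditions on the loss norm. Theorem 7 adapts their semidefinite duality argument. Theorem 5 places no condition on the allocation polytope. Its combination of a linear estimate with a constrained fit is related to the estimator of Zhang (2013), and its penalty is computed by a variant of the design iteration of Wynn (1970).

**Computational limits.** Planted clique reductions in statistics include those of Berthet & Rigollet (2013) and Ma & Wu (2015). Our product features resemble the graph products of Manurangsi et al. (2021), and our simulated rewards use a cloning step in the style of Brennan et al. (2018). The geometry of the hard batch is controlled by the restricted isometry theorem originating with Rudelson & Vershynin (2008).

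## 3 Problem Formulation

Throughout, $C$ denotes a universal constant that may change between appearances.

**Offline data and reward model.** The input lists the rational feature vectors $\phi_1,\dots,\phi_N$ of all available context–action pairs. They span $\mathbb R^d$. Put $\Lambda:=\log(2N)$. The log has $n\ge1$ iid records. Each consists of a pair $(X_t,A_t)$ drawn from a source law and a reward $Y_t\in[0,B]$ with conditional mean $\phi(X_t,A_t)^\top\theta$. The parameter may be any vector that gives all $N$ pairs a mean in $[0,B]$.

**Assumption 1** (Intercept). *Some $\iota\in\mathbb R^d$ satisfies $\phi_i^\top\iota=1$ for all $i$.*

This covers tabular models and models with a constant feature or action indicators. Replace $Y_t$ by $2Y_t/B-1$ and $\theta$ by $2\theta/B-\iota$. Every regret is multiplied by $2/B$, so from now on rewards lie in $[-1,1]$ and
$$\Theta=\{\theta:\|\theta\|_\Theta\le1\},\qquad \|u\|_\Theta:=\max_i|\phi_i^\top u|.$$
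Let $F$ be the $n\times d$ matrix of logged features and $y$ the reward vector. Put $G:=F^\top F$ and $r:=\operatorname{rank}G$. For a source law $\lambda$, put $\Sigma_\lambda:=\mathbb E_\lambda\phi\phi^\top$. These matrices may be singular.

**Capacity-constrained allocations.** A batch $I$ has $m$ units, $K$ actions, and integer capacities $b_1,\dots,b_K$. A feasible assignment gives each unit one available action and uses action $a$ at most $b_a$ times. Let $\mathcal P(I)\neq\varnothing$ be the convex hull of these assignments. For a marginal $Q\in\mathcal P(I)$ and any $u\in\mathbb R^d$, define
$$\Phi(Q):=\frac1m\sum_{i,a}Q_{ia}\phi(X_i,a),\qquad V_u^*:=\max_{Q\in\mathcal P(I)}\Phi(Q)^\top u,\qquad \Delta_u(Q):=V_u^*-\Phi(Q)^\top u.$$

**Learner information and objective.** The benchmark is the best accuracy available to a learner that knows $\lambda$ and $I$, has unlimited computation, and may return any marginal.

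**Definition 2** (Minimax regret). Let $\delta_0:=10^{-3}$. Then $\epsilon^*_n(\lambda,I)$ is the infimum of all $\epsilon$ for which some learner, given $n$ records from $\lambda$, satisfies $\mathbb P\{\Delta_\theta(\widehat Q)>\epsilon\}\le\delta_0$ for every $\theta\in\Theta$ and every admissible reward law.

The minimax expected regret is at least $\delta_0\epsilon^*_n$, so our upper bounds also hold against that benchmark.

## 4 Allocation Geometry and Information Limits

Define the allocation seminorm
$$\|u\|_I:=\max_{Q,Q'\in\mathcal P(I)}[\Phi(Q)-\Phi(Q')]^\top u.$$
For every marginal $Q$, and every assignment $z$ that is optimal for an estimate $\widetilde\theta$,
$$\Delta_u(Q)+\Delta_{-u}(Q)=V^*_u+V^*_{-u}=\|u\|_I,\qquad \Delta_\theta(z)\le\|\widetilde\theta-\theta\|_I.\tag{1}$$
The next result bounds this seminorm by the minimax regret.

**Proposition 3** (Two-point and Gaussian witnesses). *Write $\epsilon^*=\epsilon_n^*(\lambda,I)$. For every $u\in\mathbb R^d$,*
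$$\|u\|_I\le8\max\Big\{\|u\|_\Theta,\ \sqrt{n\,u^\top\Sigma_\lambda u}\Big\}\,\epsilon^*.\tag{2}$$
*For every Gaussian vector $\gamma\sim\mathcal N(0,\Gamma)$,*
$$\mathbb E\|\gamma\|_I\le80\max\Big\{\sqrt{\Lambda\max_i\phi_i^\top\Gamma\phi_i},\ \sqrt{n\,\|\Gamma^{1/2}\Sigma_\lambda\Gamma^{1/2}\|_{\rm op}}\Big\}\,\epsilon^*.\tag{3}$$

The proof is in Appendix A.2. MRA is analyzed on a neighborhood of source radius about $\sqrt{r\log r/n}$, so (2) turns its guarantee into the factor $O(\sqrt{r\log r})$ quoted above. Our improvement uses (2) and (3) on different parts of the estimation error.

## 5 Polynomial-Time Learning

**The penalty.** Fix a sample multiplier $\kappa\ge1$. Put
$$T:=\lceil\sqrt{\kappa r\Lambda}\rceil,\qquad M_0:=\frac1N\sum_i\phi_i\phi_i^\top,\qquad W(M):=M^{-1}-(M+G/T)^{-1}.$$
The quantity $\phi_i^\top W(M)\phi_i/T$ bounds the variance of a ridge prediction at pair $i$. The algorithm adds penalty weight to pairs at which it is large.

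**Algorithm 1** (Corrected ridge allocation)

1. Set $M\leftarrow M_0$ and $t_0\leftarrow1/(2N)$.
2. While some $i$ has $\phi_i^\top W(M)\phi_i>6r$, set $M\leftarrow(1-t_0)M+t_0(M_0+\phi_i\phi_i^\top)$.
3. Compute $\widehat\theta:=(G+TM)^{-1}F^\top y$ and $H:=(G+TM)^{-1}G$.
4. Solve the linear program $\overline\theta\in\operatorname{argmin}_{\nu\in\Theta}\|\widehat\theta-H\nu\|_\Theta$.
5. Set $\widetilde\theta:=\widehat\theta+\overline\theta-H\overline\theta$.
6. Given a batch, return an integral assignment that is optimal for $\widetilde\theta$.

The estimate $\widetilde\theta$ may lie outside $\Theta$. Only the last step depends on the batch.

**Lemma 4** (Termination). *Step 2 makes at most $N\log(1+nN)$ updates. Throughout, $M\succeq M_0$ and $u^\top Mu\le2\|u\|_\Theta^2$ for all $u$.*

The proof is in Appendix A.3. All numbers involved have polynomial bit length, so Algorithm 1 runs in polynomial time.

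## 6 Statistical Guarantees

**All batches.** The first guarantee holds conditionally on the logged pairs.

**Theorem 5** (Fourth-root guarantee). *Under Assumption 1, fix the logged pairs. Let a source law $\lambda$ and a sample size $n_0$ satisfy*
$$\kappa\,n_0\,\Sigma_\lambda\preceq2G.\tag{4}$$
*For every batch $I$, every $\theta\in\Theta$, and every $\delta\in(0,1)$, the output $z$ of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\Delta_\theta(z)\le C\left[1+\Big(\frac{r\log(2N)}{\kappa}\Big)^{1/4}\right]\sqrt{\log(2/\delta)}\ \epsilon^*_{n_0}(\lambda,I).$$

The algorithm is given neither $\lambda$ nor $n_0$.

**Corollary 6** (Empirical and population benchmarks). *Take $n_0=\lfloor n/\kappa\rfloor$. Condition (4) always holds for the empirical law of the logged pairs. For the true source law $\lambda$, it holds with probability at least $1-\delta$ once*
$$n\ge8\Big(\max_{i\in\operatorname{supp}\lambda}\phi_i^\top\Sigma_\lambda^\dagger\phi_i\Big)\log\frac{\operatorname{rank}\Sigma_\lambda}{\delta}.$$

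The maximum involves only pairs that the logger can select. Proofs are in Appendix A.4.

**Batches without scarcity.** Assume that $\mathcal P(I)$ has more than one point. Consider the functions $Q_{ia}$ and $b_a-\sum_iQ_{ia}$ on $\mathcal P(I)$. Discard those that vanish identically, divide each remaining one by its maximum, and call the results $\pi_1,\dots,\pi_J$. The *scarcity index* is
$$s_I:=\Big(\max_{Q\in\mathcal P(I)}\min_j\pi_j(Q)\Big)^{-1}.$$
If all $b_a\ge m$, the uniform marginal shows that $s_I\le K$. If every action is available to every unit and has positive capacity, assigning in proportion to capacity shows that $s_I\le\sum_ab_a/\min_ab_a$.

**Theorem 7** (Certified learning without scarcity). *Under Assumption 1, fix the logged pairs and a batch. There is a semidefinite program of polynomial size with the following properties.*

1. *A feasible point of value $v$ gives a linear estimate whose plug-in assignment has expected regret at most $v$ for every $\theta\in\Theta$. Its regret is at most $Cv\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$.*
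2. *Whenever $n_0\Sigma_\lambda\preceq2G$, the optimal value is at most*
$$C\sqrt{s_I\log(2mK)\log(2N)}\ \epsilon^*_{n_0}(\lambda,I).$$

The program can be solved to additive accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$. It is given, with the proof, in Appendix A.5.

## 7 Sharpness and Computational Separations

**Conjecture 8** (Planted clique). *Fix $\beta\in(0,1/2)$ and put $q:=1/\lceil\nu^{1/2+\beta}\rceil$. Compare the random graph $G(\nu,1/2)$ with the same graph after planting a clique that contains each vertex independently with probability $q$. No randomized polynomial-time test has acceptance probabilities that differ by at least $1/3$ for all large $\nu$.*

This is the usual conjecture with a binomial clique size. It follows from the fixed-size version by keeping a random vanishing fraction of the vertices (Diaconis & Freedman, 1980).

**Theorem 9** (The exponent is optimal). *Assume Conjecture 8, and fix rationals $0\le\vartheta<1$ and $\eta>0$. Consider instances satisfying Assumption 1 with two actions, one binding capacity, $\operatorname{rank}\Sigma_\lambda=d=r$, and $N\le3r^4$. No polynomial-time learner has the following guarantee on all such instances with $r$ large.*

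*Given $\lambda$, $I$, $n_0$, and $\lceil r^\vartheta\rceil n_0$ records from $\lambda$, it returns a marginal with*
$$\Delta_\theta(\widehat Q)\le r^{(1-\vartheta)/4-\eta}\,\epsilon^*_{n_0}(\lambda,I)$$
*with probability at least $1/2$, for every $\theta\in\Theta$ and every admissible reward law.*

*The hard instances satisfy (4) with $\kappa=\lceil r^\vartheta\rceil$, with probability $1-o(1)$.*

Theorem 5 therefore applies to the hard instances, and the two exponents agree. An efficient learner with a regret factor $\alpha$ and a sample factor $\kappa$ faces the worst-case tradeoff
$$\alpha^4\kappa=r^{1\pm o(1)}.$$

In the construction, the budget can be spent on a hidden group of units whose features share a common direction. A learner that knows the group needs to estimate only one scalar. Every other way of spending the budget has a small effect, but there are enough such ways to conceal the group. A good allocation must put its budget on the hidden group, which reveals the presence of a clique. Appendix B gives the details, including how to generate a valid log without knowing the clique.

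## 8 Conclusion

For bounded linear models with an intercept, a corrected ridge estimate and one flow computation come within a fourth root of $r\log N$ of the minimax allocation regret, under condition (4). If planted clique is hard, no efficient method improves the exponent, even if it adapts to the batch and returns a lottery.

Three questions remain. Theorem 5 treats one batch at a time, and a union bound over a finite domain $\mathcal I$ costs $\sqrt{\log|\mathcal I|}$. Our arguments use the symmetry supplied by the intercept and do not cover general parameter sets. Finally, the hard instances with $\vartheta=0$ have $s_I\le r^{1+O(\eta)}$, so we locate the best exponent of $s_I$ only between $1/4$ and $1/2$.

## Appendix A. Proofs of the Guarantees

### A.1 Standard facts

Below, $g$ is a standard Gaussian vector.

**(F1) Convex comparison.** If $\xi$ has independent centered coordinates bounded by 2, then $\mathbb Ef(\xi)\le\mathbb Ef(\sqrt{2\pi}\,g)$ for convex $f$. This follows by comparing each coordinate with twice a random sign and writing the sign as a conditional expectation of $\sqrt{\pi/2}\,g_t$. For centered Gaussian vectors, $\mathbb Ef$ increases with the covariance.

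**(F2) Gaussian moments.** For a centered Gaussian vector $\gamma$, a seminorm, and $k\ge1$,
$$\mathbb E\|\gamma\|^2\le3(\mathbb E\|\gamma\|)^2,\qquad(\mathbb E\|\gamma\|^k)^{1/k}\le C\sqrt k\,\mathbb E\|\gamma\|.$$
These follow from the Gaussian Poincaré and concentration inequalities, since the Lipschitz constant is at most $\sqrt{\pi/2}\,\mathbb E\|\gamma\|$. The largest absolute value of $L$ centered Gaussians of variance at most one has mean at most $\sqrt{2\log(2L)}$.

**(F3) Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$. Then
$$\mathbb E\|Z\|_{\rm op}\le(e-1)\|\mathbb EZ\|_{\rm op}+L\log d.$$
If $\mathbb EZ=\mu\,\mathrm{Id}$, then $\mathbb P\{\lambda_{\min}(Z)\le\mu/2\}\le d\,e^{-\mu/(8L)}$.

### A.2 Proof of Proposition 3

Fix $\epsilon>\epsilon^*$ and a learner that attains it. We use rewards in $\{-1,1\}$.

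*Two-point witness.* Scale $u\ne0$ so that the maximum in (2) equals $1/4$. For $|a|\le1/4$, the KL divergence between rewards of means $a$ and $-a$ is $a\log\frac{1+a}{1-a}\le3a^2$. The logs under $u$ and $-u$ therefore have divergence at most $3/16$ and total variation distance below $1/3$. Some output is then $\epsilon$-good for both models. By (1), $\|u\|_I\le2\epsilon$, which proves (2).

*Gaussian witness.* Scale $\Gamma\neq0$ so that the maximum in (3) equals one. Put
$$\bar w:=\mathbb E\|\gamma\|_I,\qquad c:=1/10,\qquad\theta:=c\,\Gamma^{1/2}g.$$
Draw logged features $f_1,\dots,f_n$ from $\lambda$, independently of $g$. Draw $Y_t$ with mean $\mu_t$, where $\mu_t$ is $f_t^\top\theta$ clipped to $[-1/2,1/2]$. Run the learner on this log. By (1) and symmetry, $\mathbb EV_\theta^*=c\bar w/2$.

Given the logged pairs, the likelihood $\prod_t(1+Y_t\mu_t)/2$ is Lipschitz in $g$. Its logarithmic gradient is almost everywhere $c\,\Gamma^{1/2}F^\top\chi$, where
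$$\chi_t:=\frac{Y_t}{1+Y_t\mu_t}\,\mathbf 1\{|f_t^\top\theta|<1/2\}.$$
Given $g$ and the logged pairs, the $\chi_t$ are independent, centered, and bounded by 2. Gaussian integration by parts gives
$$\mathbb E\,\Phi(\widehat Q)^\top\theta=c^2\,\mathbb E\,\Phi(\widehat Q)^\top\Gamma F^\top\chi\le c^2\,\mathbb EV^*_{\Gamma F^\top\chi}.$$

Let $Z:=\Gamma^{1/2}G\Gamma^{1/2}$, so that $\Gamma G\Gamma\preceq\|Z\|_{\rm op}\Gamma$. The summands of $Z$ have norm at most $1/\Lambda$, and $\|\mathbb EZ\|_{\rm op}\le1$. Since $d\le N$, (F3) gives $\mathbb E\|Z\|_{\rm op}\le e$. The function $u\mapsto V_u^*$ is convex and positively homogeneous, so (F1) bounds the right side above by $c^2\sqrt{2\pi e}\,\bar w/2$. Hence
$$\mathbb E\Delta_\theta(\widehat Q)\ge\frac{c\bar w}2\big(1-c\sqrt{2\pi e}\big)\ge\frac{c\bar w}4.$$

The event $\|\theta\|_\Theta>1/2$ has probability at most $2Ne^{-\Lambda/(8c^2)}\le2^{-11}$. Outside it, $\theta\in\Theta$ and nothing is clipped, so the learner's guarantee applies. Regret never exceeds $\|\theta\|_I$. Cauchy–Schwarz and (F2) give
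$$\mathbb E\Delta_\theta(\widehat Q)\le\epsilon+c\bar w\sqrt{3(\delta_0+2^{-11})}\le\epsilon+\frac{c\bar w}8.$$
Thus $\bar w\le80\epsilon$. ∎

### A.3 Proof of Lemma 4

The matrix $M$ always equals $M_0+\sum_iw_i\phi_i\phi_i^\top$ with $w\ge0$ and $\sum_iw_i\le1$. This gives both stated inequalities.

Consider the potential
$$\Psi(M):=\log\det(M+G/T)-\log\det M=\log\det\big(\mathrm{Id}+T^{-1}G^{1/2}M^{-1}G^{1/2}\big).$$
It is nonnegative and decreasing in $M$. Since $G$ has rank $r$ and $G\preceq nNM_0$,
$$\Psi(M_0)\le r\log(1+nN),\qquad\Psi((1-t_0)M)\le\Psi(M)+2t_0r.$$

Suppose that pair $i$ triggers an update. Put $a:=\phi_i^\top M^{-1}\phi_i\le N$. The matrix determinant lemma gives
$$\Psi(M+t_0\phi_i\phi_i^\top)-\Psi(M)=\log\Big(1-\frac{t_0\,\phi_i^\top W(M)\phi_i}{1+t_0a}\Big)\le-4t_0r.$$
The updated matrix dominates $(1-t_0)(M+t_0\phi_i\phi_i^\top)$. Each update therefore lowers $\Psi$ by at least $2t_0r=r/N$. ∎

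### A.4 Proofs of Theorem 5 and Corollary 6

Write $\epsilon^*:=\epsilon^*_{n_0}(\lambda,I)$ and define
$$\xi:=y-F\theta,\qquad v:=(G+TM)^{-1}F^\top\xi,\qquad e:=\overline\theta-\theta,\qquad u:=e-He.$$
Then $\widehat\theta=H\theta+v$ and $\widetilde\theta-\theta=v+u$. By (1),
$$\Delta_\theta(z)\le\|v\|_I+\|u\|_I.\tag{5}$$
Let $\ell_1,\dots,\ell_d$ be the eigenvalues of $M^{-1/2}GM^{-1/2}$.

*The noise term.* Put $\Gamma:=(G+TM)^{-1}G(G+TM)^{-1}$. In a common eigenbasis, $M^{1/2}\Gamma M^{1/2}$ has eigenvalues $\ell_j/(\ell_j+T)^2$, while $M^{1/2}W(M)M^{1/2}$ has eigenvalues $\ell_j/(\ell_j+T)$. Thus $\Gamma\preceq W(M)/T$. The eigenvalues of $\Gamma G$ are $\ell_j^2/(\ell_j+T)^2\le1$. The stopping rule and (4) now give
$$\max_i\phi_i^\top\Gamma\phi_i\le\frac{6r}T,\qquad n_0\|\Gamma^{1/2}\Sigma_\lambda\Gamma^{1/2}\|_{\rm op}\le\frac2\kappa\le2.$$
By (F1), (F2), and (3), for every $k\ge1$,
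$$(\mathbb E\|v\|_\Theta^k)^{1/k}\le C\sqrt{k}\sqrt{\frac{r\Lambda}T},\qquad(\mathbb E\|v\|_I^k)^{1/k}\le C\sqrt k\Big(1+\sqrt{\frac{r\Lambda}T}\Big)\epsilon^*.\tag{6}$$

*The remainder.* The true parameter is feasible in Step 4, with value $\|v\|_\Theta$. Hence $\|He\|_\Theta\le2\|v\|_\Theta$. Since $\|e\|_\Theta\le2$,
$$\|u\|_\Theta\le2+2\|v\|_\Theta.$$
In the same eigenbasis, $M^{1/2}u$ is obtained from $M^{1/2}e$ by multiplying coordinate $j$ by $T/(\ell_j+T)$. Lemma 4 therefore gives
$$u^\top Gu\le\max_j\frac{\ell_jT^2}{(\ell_j+T)^2}\ e^\top Me\le\frac T4\cdot8=2T.$$
Inequality (2) holds for every vector, including this data-dependent one. Together with (4), it yields
$$\|u\|_I\le16\Big(1+\|v\|_\Theta+\sqrt{T/\kappa}\Big)\epsilon^*.\tag{7}$$

Combining (5)–(7),
$$(\mathbb E\Delta_\theta(z)^k)^{1/k}\le C\sqrt k\Big(1+\sqrt{r\Lambda/T}+\sqrt{T/\kappa}\Big)\epsilon^*.$$
By the choice of $T$, both square roots in parentheses are at most $C(r\Lambda/\kappa)^{1/4}$. Markov's inequality with $k=\max\{1,\log(1/\delta)\}$ proves Theorem 5.

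For Corollary 6, the empirical law has covariance $G/n$. For the true law, apply (F3) to the whitened features on the range of $\Sigma_\lambda$. This gives $G\succeq n\Sigma_\lambda/2$ with probability at least $1-\delta$. ∎

### A.5 Proof of Theorem 7

Let $\mathcal T$ be the linear space parallel to the affine hull of $\mathcal P(I)$, and let $\dot\pi_j$ be the linear part of $\pi_j$. Within that affine hull, $\mathcal P(I)$ is defined by the inequalities $\pi_j\ge0$. Extend $\Phi$ linearly to $\mathcal T$.

The program has variables $A\in\mathbb R^{d\times n}$, $\mu\in\mathbb R_+^J$, $w\in\mathbb R_+^N$, and an $n\times n$ matrix $P\succeq0$. It minimizes
$$2\max_{Q\in\mathcal P(I)}\sum_j\mu_j\pi_j(Q)+\sum_iw_i+\operatorname{tr}P$$
subject to the following inequality for all $(x,u,\xi)\in\mathcal T\times\mathbb R^d\times\mathbb R^n$:
$$\Phi(x)^\top[A(Fu+\xi)-u]\le\sum_j\mu_j\dot\pi_j(x)^2+\sum_iw_i(\phi_i^\top u)^2+\xi^\top P\xi.\tag{8}$$
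This is one linear matrix inequality, and the maximum in the objective is represented by linear programming duality. Large $\mu,w,P$ give strict feasibility. Restricting the columns of $A$ to $\Phi(\mathcal T)$ loses nothing and makes the sublevel sets bounded, so the ellipsoid method applies.

*Part 1.* Use the estimate $Ay$. If $x=Q-Q'$ for feasible marginals, then $\dot\pi_j(x)^2\le\pi_j(Q)+\pi_j(Q')$, since $0\le\pi_j\le1$. Apply (8) with $u=\theta$ and $\xi=y-F\theta$, and maximize over these $x$. Since $\operatorname{Cov}\xi\preceq\mathrm{Id}$, we obtain $\mathbb E\|Ay-\theta\|_I\le v$.

Replacing $x$ by $tx$ in (8) and optimizing over $t>0$ also gives
$$\|Ay-\theta\|_I\le2v+2\sqrt v\,\|P^{1/2}\xi\|_2.$$
The tail bound follows from (1), (F1), and (F2), because $\operatorname{tr}P\le v$.

*Part 2.* By strict feasibility, the optimal value $v^*$ is attained in the dual. View an optimal multiplier for (8) as the covariance of a centered Gaussian vector $(x,u,\xi)$. Dual feasibility with respect to $A$, $w$, and $P$ gives
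$$\mathbb E(Fu+\xi)\Phi(x)^\top=0,\qquad\mathbb E(\phi_i^\top u)^2\le1,\qquad\mathbb E\xi\xi^\top\preceq\mathrm{Id}.$$
Feasibility with respect to $\mu$, together with the minimax theorem, gives a marginal $Q$ with $\mathbb E\dot\pi_j(x)^2\le2\pi_j(Q)$ for all $j$. The dual value is $v^*=-\mathbb E\,\Phi(x)^\top u$.

Put $\gamma:=-\mathbb E[u\mid\Phi(x)]$. This vector is Gaussian, and $v^*=\mathbb E\,\Phi(x)^\top\gamma$. Each $\phi_i^\top\gamma$ has variance at most one. Moreover, $F\gamma=\mathbb E[\xi\mid\Phi(x)]$ has covariance at most $\mathrm{Id}$. By (3),
$$\mathbb E\|\gamma\|_I\le C\sqrt\Lambda\,\epsilon^*_{n_0}(\lambda,I).$$

Let $Q^0$ attain the maximum defining $s_I$, and put $\overline Q:=(Q+Q^0)/2$. Then $\pi_j(\overline Q)\ge\sqrt{\pi_j(Q)/s_I}$. Define
$$L:=\max_j\frac{|\dot\pi_j(x)|}{\sqrt{2\pi_j(Q)}},$$
with $0/0=0$. If $L=0$ then $x=0$. Otherwise both points $\overline Q\pm x/(L\sqrt{2s_I})$ are feasible. In either case,
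$$\Phi(x)^\top\gamma\le L\sqrt{s_I/2}\,\|\gamma\|_I.$$
By (F2), $\mathbb EL^2\le C\log(2J)$, and $J\le(m+1)K$. Cauchy–Schwarz and (F2) finish the proof. ∎

## Appendix B. The Hard Instance and Proof of Theorem 9

We may assume $\eta<(1-\vartheta)/4$. Take $\beta:=\eta/6$ in Conjecture 8. Asymptotics are as $\nu\to\infty$, and $\widetilde O$ hides powers of $\log\nu$.

### B.1 Construction

For a power of two $D$, put $r:=D+1$, $\kappa:=\lceil r^\vartheta\rceil$, and $p:=\kappa D$. Choose the largest $D$ with $3p\le\nu$, so that $p\asymp\nu\asymp r^{1+\vartheta}$. Set
$$h:=\lfloor pq/4\rfloor\asymp p^{1/2-\beta},\qquad n_0:=\lceil r^{1-\vartheta}\log^2r\rceil,\qquad n:=\kappa n_0,$$
$$\tau:=\frac D{4n}\asymp\frac1{\log^2r},\qquad\rho:=\tau\lceil\sqrt h\log p\rceil,\qquad\sigma:=\sqrt\kappa\,p^{2\beta}.$$
Since $p\le r^2$,
$$\sqrt h/\sigma\asymp r^{(1-\vartheta)/4}p^{-5\beta/2}\ge r^{(1-\vartheta)/4-5\eta/6}.\tag{9}$$

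**Columns and buckets.** Take disjoint vertex sets $U,U',U''$ of size $p$. Call the elements of $U''$ columns, and split them into $D$ buckets of size $\kappa$. Let $a_{iw}\in\{-1,1\}$ encode the edge between $i\in U\cup U'$ and column $w$, with $+1$ for a present edge.

Independently *keep* each bucket with probability $1/(1+(1-q)^\kappa)$. In every bucket that is not kept, replace all signs by fresh fair signs. For $(i,i')\in U\times U'$, define $\psi_{ii'}\in\mathbb Z^D$ by
$$(\psi_{ii'})_j:=\sum_{w\text{ in bucket }j}a_{iw}a_{i'w}.$$

**The model.** The parameter is $\theta=(\theta_0,u)\in\mathbb R\times\mathbb R^D$. There are three groups of pairs.

- The batch has one unit for each $(i,i')\in U\times U'$. Its default action has feature $(1,0)$ and capacity $p^2$. Its treatment has feature $(1,\psi_{ii'}/p)$ and capacity $h^2$.
- The source law $\lambda$ is uniform on $2D$ pairs with features $(1,\pm e_j)$.
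- There are $D$ auxiliary pairs with features $(1,O_j/\rho)$. Here $O_j$ is row $j$ of a $D\times D$ Hadamard matrix whose columns are multiplied by independent fair signs.

Source and auxiliary contexts have one available action. The model has an intercept, $\Sigma_\lambda$ has full rank $r$, and $N\le3r^4$ for large $r$. Every $\theta\in\Theta$ has $|\theta_0|\le1$ and $\|Ou\|_\infty\le2\rho$. Hence
$$\|u\|_2\le2\rho.\tag{10}$$

Identify a marginal $Q$ with its treatment probabilities $Q_{ii'}$, and put
$$x(Q):=h^{-2}\sum_{i,i'}Q_{ii'}\psi_{ii'}.$$
Its value is $\theta_0+(h^2/p^3)\,x(Q)^\top u$. From now on, all regrets are measured in units of $h^2/p^3$.

**Hidden quantities.** In the planted case, let $R\subseteq U$ and $R'\subseteq U'$ be the clique vertices. Let $S$ be the set of clique columns in kept buckets, and let $k_j$ count those in bucket $j$. In the null case these sets are empty and $k=0$. Define
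$$t(Q):=h^{-2}\sum_{R\times R'}Q_{ii'}\in[0,1],\qquad u^*_j:=\tau\,\mathbf 1\{k_j>0\},\qquad\theta^*:=(0,u^*).$$
In the planted case, with probability $1-o(1)$,
$$h\le|R|,|R'|,|S|\le5h,\qquad\sqrt h\le\|k\|_2\le\sqrt h\log p,\qquad\theta^*\in\Theta.\tag{11}$$
The first claim follows from Chernoff bounds, since buckets are kept with probability at least $1/2$. For the second, $\|k\|_2^2\ge|S|$ and $\mathbb E\|k\|_2^2\le pq(1+\kappa q)=O(h)$. For the third, Hoeffding's inequality gives $\|Ou^*\|_\infty\le\rho$, and all other means have absolute value at most $\tau$.

### B.2 The allocation image

**Lemma 10.** *In both cases, with probability $1-o(1)$, every feasible marginal satisfies*
$$\|x(Q)-t(Q)\,k\|_2\le\sigma.$$

*Proof.* We use the following case of Theorem 12.31 of Foucart & Rauhut (2013). Let $Z$ have $\ell$ iid rows in $\{-1,1\}^L$, each with identity second-moment matrix. If $\ell\ge Cs\log^4L$, then with probability at least $1-L^{-\log^3L}$, every $s$-sparse $c$ satisfies $\|Zc\|_2^2\le2\ell\|c\|_2^2$.

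Take $s\asymp\ell/\log^4L$. Splitting a general vector into blocks of $s$ coordinates, in decreasing order of magnitude, gives
$$\|Zc\|_2\le C\big(\sqrt\ell\,\|c\|_2+\log^2L\,\|c\|_1\big)\qquad\text{for all }c.\tag{12}$$

Condition on $R,R',S$, with sizes as in (11) in the planted case. For each column put
$$v_w:=h^{-2}\sum_{i,i'}Q_{ii'}a_{iw}a_{i'w}.$$
For $w\notin S$, the vectors $(a_{iw}a_{i'w})_{i,i'}$ are independent and have identity second moment. Since $\|Q\|_1\le h^2$ and $\|Q\|_2\le h$ as vectors, (12) gives
$$\|v_{S^c}\|_2\le C(\sqrt p/h+\log^2p)=O(p^\beta).$$

For $w\in S$, all signs indexed by $R\cup R'$ equal one. Merge $R$ into one index carrying the constant sign, and do the same for $R'$. The resulting products again have identity second moment.

The merged coefficient of the constant product is $h^2t(Q)$. The other coefficients are at most $5h$ and sum to at most $h^2$, so their Euclidean norm is at most $\sqrt{5h^3}$. Applying (12) with $\ell=|S|$ gives
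$$\|v_S-t(Q)\mathbf 1\|_2=O(\log^2p).$$

Finally, $x(Q)$ is obtained by summing $v$ within buckets. This map has operator norm $\sqrt\kappa$ and sends $\mathbf 1_S$ to $k$. The total error is $O(\sqrt\kappa\,p^\beta)$, which is below $\sigma$ for large $p$. ∎

**Lemma 11** (Small minimax regret). *In the planted case, on the events of (11) and Lemma 10,*
$$\epsilon^*_{n_0}(\lambda,I)=\widetilde O(\sigma\sqrt h).$$

*Proof.* The learner in Definition 2 may depend on the instance, so it may use $R,R'$, and $k$.

For a record with feature $(1,se_j)$, $s\in\{-1,1\}$, the statistic $Dsk_jY$ has mean $k^\top u$ and second moment at most $D\|k\|_2^2$. Average it over the log. If the average is positive, treat $h^2$ units of $R\times R'$. Otherwise treat none.

A wrong sign implies that $|k^\top u|$ is at most the estimation error. By Lemma 10 and (10), the regret is therefore at most $4\sigma\rho$ plus that error. Chebyshev's inequality gives
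$$\epsilon^*_{n_0}(\lambda,I)\le4\sigma\rho+\|k\|_2\sqrt{D/(n_0\delta_0)}.$$
The claim follows from (11) and $D/n_0\le\kappa\le\sigma^2$. ∎

### B.3 Simulating the log

**Lemma 12.** *The reduction can generate $n$ records in polynomial time with the following property. In the planted case, conditionally on the instance and on $R,R',S$, their law is within $o(1)$ in total variation of an iid log from $\lambda$ with parameter $\theta^*$.*

*Proof.* A bucket with $k_j>0$ was kept. The probability that a bucket is kept and has $k_j=0$ is
$$\frac{(1-q)^\kappa}{1+(1-q)^\kappa},$$
which equals the probability that it is not kept. Given $R,R',S$, the signs are fair and independent apart from the forced clique entries, whichever buckets were kept. Thus, given the instance and $R,R',S$, the buckets with $k_j=0$ are kept independently with probability $1/2$.

Draw $n$ pairs from $\lambda$, and let $n_j$ count those with coordinate $j$. With probability $1-o(1)$, all $n_j\le2n/D$. If this fails, output an arbitrary log.

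Let $P_\mu^{(j)}$ be the law of $n_j$ independent signs of mean $\mu$. The likelihood ratio of $P_\tau^{(j)}$ to $P_0^{(j)}$ is at most $(1+\tau)^{n_j}\le e^{1/2}<2$. Hence $2P_0^{(j)}-P_\tau^{(j)}$ is a probability law. It can be sampled by rejection from $P_0^{(j)}$, in polynomial time up to negligible error.

Draw the signs for coordinate $j$ from $P_\tau^{(j)}$ if bucket $j$ was kept, and from $2P_0^{(j)}-P_\tau^{(j)}$ otherwise. For a record with feature $(1,se_j)$, report $s$ times its sign as the reward.

Under the stated conditioning, the coordinates are independent. Coordinate $j$ has law $P_\tau^{(j)}$ if $k_j>0$. If $k_j=0$, it has the equal mixture of the two laws, which is $P_0^{(j)}$. These are exactly the reward laws under $\theta^*$. ∎

### B.4 The distinguishing test

Suppose that a learner with the guarantee in Theorem 9 exists. Build the instance and the log, and run the learner within its polynomial time bound. Accept if it returns a feasible marginal with $\|x(\widehat Q)\|_2>\sigma$.

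In the null case $k=0$, so Lemma 10 bounds the acceptance probability by $o(1)$.

In the planted case, Lemma 12 shows that, with probability at least $1/2-o(1)$, the events of (11) and Lemma 10 hold and the learner succeeds at $\theta^*$. By Lemma 11 and (9),
$$\Delta_{\theta^*}(\widehat Q)\le r^{(1-\vartheta)/4-\eta}\,\widetilde O(\sigma\sqrt h)=\widetilde O(h\,r^{-\eta/6})=o(\tau h).$$
Compare $\widehat Q$ with an assignment that treats $h^2$ units of $R\times R'$. Since $k^\top u^*=\tau|S|\ge\tau h$, Lemma 10 and (10) give
$$\Delta_{\theta^*}(\widehat Q)\ge(1-t(\widehat Q))\,\tau h-4\sigma\rho.$$
By (9), $\sigma\rho=o(\tau h)$. Therefore $t(\widehat Q)=1-o(1)$, and
$$\|x(\widehat Q)\|_2\ge t(\widehat Q)\sqrt h-\sigma>\sigma$$
for large $\nu$. The test accepts with probability at least $1/2-o(1)$, which contradicts Conjecture 8.

Finally, $n\ge r\log^2r$, so with probability $1-o(1)$ each of the $2D$ source pairs appears at least half its expected number of times. Then $\kappa n_0\Sigma_\lambda\preceq2G$, which is (4). ∎
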